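# On the Regularizers for Which the Proximal Gradient Method Always Converges Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

With $\ell_1$ or group LASSO regularization, the proximal gradient method (PGM) converges linearly for all data, without strong convexity. The reason is a Lipschitzian error bound, which can fail for the trace norm. In this paper, we determine all convex regularizers that enjoy such an unconditional guarantee. They are exactly those for which a direction of vanishing second subderivative is always the direction of a segment on which the function is affine. The same test characterizes the admissible losses, and shows that the structural assumption of Luo and Tseng is necessary for $C^2$ losses. We then classify the unitarily invariant regularizers that pass the test. Finally, for every matrix norm given by a polyhedral norm of the singular values, we find the exact worst-case error bound exponent and the exact worst-case rate of the PGM. For $\sum_i w_i\sigma_i(X)$ with positive non-increasing weights, the exponent is $1/(2^{d+1}-1)$, where $d$ is the number of ties between consecutive weights.

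## 1 Introduction

Many estimation problems take the form

$$\min_{x\in\mathcal E}\ \{F(x)=f(x)+P(x)\},\tag{1}$$

where $\mathcal E$ is a Euclidean space, $P$ is a convex regularizer, and

$$f(x)=h(\mathcal Ax)+\langle c,x\rangle\tag{2}$$

with $\mathcal A$ linear and $h$ smooth and locally strongly convex. When $\mathcal A$ has a nullspace, $f$ is not strongly convex. Luo and Tseng [11, 12] showed that first-order methods still converge linearly if the distance to the solution set is bounded by a multiple of a natural residual.

For some regularizers, this error bound holds for *every* loss of the form (2). They have been found one family at a time: polyhedral functions [11, 18], the group LASSO [17], the sparse group LASSO [20], and the $\ell_{1,p}$ norms with $p\in[1,2]\cup\{\infty\}$ [22]. Hou, Zhou, So and Luo [7] claimed the same for the trace norm, and proposed the study of general matrix norms. Zhou and So [21] later reported a gap in that proof, gave a counterexample, and proved the bound under strict complementarity. Their framework, like those of [4, 5], gives sufficient conditions for an error bound. It leaves open the question behind this line of work: *for which regularizers does the PGM converge linearly whatever the data?*

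We answer this question with a pointwise test (Theorem 3.1). A regularizer that passes has the error bound for every loss (2). If it fails, then linear convergence already fails for a quadratic loss with a one-dimensional nullspace. The same test governs the loss (Theorem 3.2).

For a function $\varphi$ of the singular values, the test reduces to the test for $\varphi$ and a form of strict Schur convexity (Theorem 3.3). In particular, the conclusions of [7] are true for $\sum_iw_i\sigma_i(X)$ whenever $w_1>\dots>w_m>0$. When $\varphi$ is any polyhedral norm, we measure the failure exactly, in terms of chains of faces of its unit ball (Theorem 3.4).

Several ingredients have precedents. The sufficiency of polyhedral faces together with quadratic growth is essentially in [21]; see also [5, 13]. Second subderivatives are known to characterize quadratic growth at an isolated minimizer [15, Theorem 13.24]. The transfer of quadratic growth to spectral functions is studied in [4], and the use of singular vectors shared by a solution and its gradient follows [7]. Theorem 3.4 builds on facial reduction [3], on Sturm's bound and example for linear matrix inequalities [16], and on the observation that polyhedral reduction steps are free [10]. To our knowledge, the pointwise characterization, the converse statements, the spectral classification and the general exponent formula are new.

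## 2 Preliminaries

### 2.1 Basic Setup

We consider only pairs $(f,P)$ that satisfy the following.

**Assumption 2.1**

(a) *$P:\mathcal E\to(-\infty,\infty]$ is closed, proper and convex, and $f:\mathcal E\to\mathbb R$ is convex with $L$-Lipschitz gradient.*

(b) *The optimal solution set $\mathcal X$ of (1) is non-empty.*

Let $v^*$ be the optimal value. We call $f$ *structured* if it has the form (2), where $h:\mathbb R^p\to\mathbb R$ has a Lipschitz gradient and is strongly convex on compact convex sets. The *square loss* $\frac12\|\mathcal Ax-b\|^2$ is an example.

We write $\lesssim$ for an inequality up to a constant factor. The factor may depend on the problem and on a bounded set containing the variable. A convex function $\Phi$ with minimizers has *growth of order $q$* if

$$\operatorname{dist}(x,\arg\min\Phi)^q\lesssim\Phi(x)-\min\Phi$$

on every bounded set. Growth of order 2 is called *quadratic growth*.

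### 2.2 Proximal Gradient Method and the Residual Map

The PGM is the iteration

$$x^{k+1}=\operatorname{prox}_{\alpha_kP}\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad 0<\underline\alpha\le\alpha_k\le 1/L.$$

Put $\Delta_k=F(x^k)-v^*$ and $R(x)=\operatorname{prox}_P(x-\nabla f(x))-x$. We say that *the error bound holds* if $\operatorname{dist}(x,\mathcal X)\lesssim\|R(x)\|$ on every bounded set. For bounded $\mathcal X$, this implies the level-set form used in [7].

The next facts are standard [2, 5]. A proof is in the supplementary material.

**Proposition 2.2** *Let $q\ge2$.*

(a) *$F$ has growth of order $q$ if and only if $\operatorname{dist}(x,\mathcal X)^{q-1}\lesssim\|R(x)\|$ on bounded sets.*

(b) *Suppose that this is the case. If $q=2$, then $\Delta_k\to0$ Q-linearly and $x^k$ converges R-linearly to a point of $\mathcal X$. If $q>2$, then $\Delta_k=O(k^{-q/(q-2)})$, uniformly over bounded sets of starting points.*

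### 2.3 Faces and Flat Directions

For $g$ with $P^*(g)<\infty$, define the *gap* and the *face*

$$D_g(x)=P(x)+P^*(g)-\langle g,x\rangle\ge0,\qquad C_g=\{x:D_g(x)=0\}.$$

Thus $x\in C_g$ if and only if $g\in\partial P(x)$. In that case $D_g(y)=P(y)-P(x)-\langle g,y-x\rangle$.

**Definition 2.3** *Let $g\in\partial P(x)$. A vector $v$ is **flat** at $(x,g)$ if $D_g(x+t_jv_j)=o(t_j^2)$ for some $t_j\downarrow0$ and $v_j\to v$. It is **feasible** at $(x,g)$ if $x+tv\in C_g$ for some $t>0$. The class $\mathcal L$ consists of the closed proper convex functions for which every flat vector, at every such pair, is feasible.*

Flatness means that the second subderivative $d^2P(x|g)(v)$ vanishes. No uniformity in $x$, $g$ or $v$ is required.

A closed convex set $C$ is *locally polyhedral* if, for each $x\in C$, the cone $\operatorname{cone}(C-x)$ is polyhedral and $C$ coincides with $x+\operatorname{cone}(C-x)$ near $x$.

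**Proposition 2.4**

(a) *Structured losses and polyhedral functions belong to $\mathcal L$.*

(b) *If $P_1,P_2\in\mathcal L$, $P_1$ is finite-valued and $\mathcal K$ is linear, then $P_1\circ\mathcal K+P_2\in\mathcal L$.*

*Proof.* (a) The gap of a structured loss at $x+u$ is at least a multiple of $\|\mathcal Au\|^2$ for small $u$. A flat vector therefore lies in $\ker\mathcal A$, and is feasible. For a polyhedral function, $u\mapsto D_g(x+u)$ agrees near $0$ with a closed positively homogeneous function, which must vanish at every flat vector.

(b) A subgradient of the sum at $x$ has the form $\mathcal K^*g_1+g_2$, with $g_1\in\partial P_1(\mathcal Kx)$ and $g_2\in\partial P_2(x)$ [14, Theorems 23.8 and 23.9]. Its gap is the sum of the two gaps. So if $v$ is flat for the sum, then $\mathcal Kv$ is flat for $P_1$ and $v$ is flat for $P_2$. Both are feasible, and hence $v$ is feasible for the sum. $\square$

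### 2.4 Spectral Regularizers

Let $m\le n$, and give $\mathbb R^{m\times n}$ the Frobenius norm. The finite unitarily invariant convex functions on this space are the functions $P=\varphi\circ\sigma$, where $\sigma(X)$ is the vector of singular values and $\varphi:\mathbb R^m\to\mathbb R$ is convex and *absolutely symmetric*, that is, invariant under signed permutations [9].

The *roots* are the vectors $\pm e_i\pm e_j\in\mathbb R^m$ with $i<j$, together with the vectors $\pm e_i$ if $m<n$. A *reflection* will always mean the orthogonal reflection $s_a$ in the hyperplane $a^\perp$, where $a$ is a root.

Suppose that $\varphi$ is a polyhedral norm with unit ball $Q$. A *breaking chain* of length $d$ consists of non-empty proper faces $Q_0\supset\dots\supset Q_d$ of $Q$ and roots $a_1,\dots,a_d$ such that

$$s_{a_i}Q_{i-1}=Q_{i-1},\qquad s_{a_i}Q_i\ne Q_i\qquad(i=1,\dots,d).$$

The *depth* of $\varphi$ is the largest length of a breaking chain.

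## 3 Main Results

**Theorem 3.1 (Characterization of the Regularizers)** *For a closed proper convex function $P$, the following are equivalent.*

(a) *The error bound holds for every structured loss.*

(b) *For every structured loss and every run of the PGM, the objective values converge Q-linearly and the iterates converge R-linearly.*

(c) *For every loss $\frac12\|\Pi x-b\|^2+\langle c,x\rangle$, where $\Pi$ is an orthogonal projection with one-dimensional nullspace, the objective values of the PGM with unit steps converge Q-linearly from every starting point.*

(d) *$P\in\mathcal L$.*

(e) *Whenever $C_g$ is non-empty, it is locally polyhedral and $D_g$ has quadratic growth.*

*If $P$ is a norm, the equivalence persists when (a)–(c) are restricted to square losses.*

The rate in (c) may depend on both the loss and the starting point.

**Theorem 3.2 (Characterization of the Losses)** *For a convex function $f$ with Lipschitz gradient, the following are equivalent: (i) $f\in\mathcal L$; (ii) the error bound holds for every $P\in\mathcal L$; (iii) it holds for every polyhedral $P$. If $f$ is $C^2$, these conditions hold if and only if $f$ is structured.*

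**Theorem 3.3 (Spectral Regularizers)** *Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and absolutely symmetric, with bounded level sets. Then $\varphi\circ\sigma\in\mathcal L$ if and only if $\varphi\in\mathcal L$ and*

$$\varphi\Big(\frac{x+s_ax}{2}\Big)<\varphi(x)\quad\text{for every root }a\text{ and every }x\notin a^\perp.\tag{3}$$

For $m=n$, condition (3) is strict Schur convexity. For $m<n$, it also requires strict monotonicity in each $|x_i|$.

**Theorem 3.4 (Exact Worst-Case Rates)** *Let $\varphi$ be an absolutely symmetric polyhedral norm of depth $d$, and let $P=\varphi\circ\sigma$.*

(a) *For every structured loss, $F$ has growth of order $2^{d+1}$. Equivalently,*

$$\operatorname{dist}(X,\mathcal X)\lesssim\|R(X)\|^{1/(2^{d+1}-1)}\quad\text{on bounded sets}.$$

*The PGM converges linearly if $d=0$, and $\Delta_k=O(k^{-2^d/(2^d-1)})$ if $d\ge1$.*

(b) *If $d\ge1$, there is a square loss for which $F$ has a unique minimizer $\bar X$ and no growth of smaller order. For this loss, every ball $B$ centered at $\bar X$, and all admissible step sizes,*

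$$\sup_{X^0\in B}\Delta_k=\Theta\big(k^{-2^d/(2^d-1)}\big).$$

## 4 Proof of the Characterizations

The key step turns the pointwise test into a uniform estimate.

**Lemma 4.1** *If $P\in\mathcal L$ and $C_g\neq\emptyset$, then $C_g$ is locally polyhedral and $D_g$ has quadratic growth.*

We first derive Theorems 3.1 and 3.2 from this lemma.

*Proof of Theorem 3.1.* The lemma gives (d)⇒(e). Conversely, under (e) a flat vector satisfies $\operatorname{dist}(x+t_jv_j,C_g)=o(t_j)$. It is thus tangent to $C_g$, and so feasible by local polyhedrality.

Under (d), Proposition 2.4 gives $F\in\mathcal L$ for every structured loss. Lemma 4.1, applied to $F$ with $g=0$, gives quadratic growth. Hence (d)⇒(a)⇒(b) by Proposition 2.2. Clearly (b)⇒(c).

To prove (c)⇒(d), suppose that a unit vector $v$ is flat but not feasible at $(x,g)$. Let $\Pi$ be the projection onto $v^\perp$, and set

$$f(y)=\tfrac12\|\Pi(y-x)\|^2-\langle g,y\rangle.$$

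Then $F(y)-v^*=\frac12\|\Pi(y-x)\|^2+D_g(y)$. Define

$$e(t)=\min_y\big\{D_g(y)+\tfrac12\|y-x-tv\|^2\big\}=\min_y\big\{F(y)-v^*+\tfrac12(\langle y-x,v\rangle-t)^2\big\}.$$

This is a Moreau envelope restricted to a line. It is convex with 1-Lipschitz derivative, and $e'(t)^2\le2e(t)$. We have $e(0)=0$, and $e(t)>0$ for $t>0$ because $v$ is not feasible. Flatness gives $\tau_j\downarrow0$ with $e(\tau_j)=o(\tau_j^2)$.

The map $T(t)=t-e'(t)$ is continuous and non-decreasing, and $T(\tau_j)=(1-o(1))\tau_j$. It follows that $0<T(t)<t$ for all $t>0$.

Run the PGM with unit steps from $x+v$, and put $t_k=\langle x^k-x,v\rangle$. The point $x^{k+1}$ is the minimizer defining $e(t_k)$. Hence

$$t_{k+1}=T(t_k),\qquad \Delta_{k+1}+\tfrac12(t_k-t_{k+1})^2=e(t_k)\le\Delta_k.\tag{4}$$

In particular, $t_k$ is positive and decreases to $0$.

For large $j$, let $k$ be the first index with $t_k\le\tau_j$. Then $k\to\infty$ with $j$, and monotonicity gives $t_k\ge T(\tau_j)=(1-o(1))\tau_j$. If $\Delta_k$ converged Q-linearly, then (4) would give

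$$t_k=\sum_{i\ge k}(t_i-t_{i+1})\le\sqrt{2e(t_k)}+\sum_{i>k}\sqrt{2\Delta_i}\lesssim\sqrt{e(t_k)}\le\sqrt{e(\tau_j)}=o(\tau_j).$$

This is a contradiction, so (c) fails.

Finally, let $P$ be a norm. Then $D_g$ is positively homogeneous, so flat vectors at $x=0$ are feasible. In the argument above we therefore have $x\ne0$ and $\langle g,x\rangle>0$. For any $\lambda$ and small $t>0$,

$$x+t(v-\lambda x)=(1-\lambda t)\Big(x+\frac{t}{1-\lambda t}\,v\Big).$$

Hence $v-\lambda x$ is also flat and not feasible, and we may assume that $v\perp g$. Up to a constant, $f$ is then the square loss $\frac12\|\Pi y-(\Pi x+g)\|^2$. $\square$

*Proof of Theorem 3.2.* Propositions 2.2 and 2.4 and Lemma 4.1 give (i)⇒(ii)⇒(iii).

Suppose that $v$ is flat but not feasible for $f$ at $(x,g)$. By convexity and smoothness, the gap of $f$ satisfies

$$D_g(x+t_jv/2)\le\tfrac12D_g(x+t_jv_j)+\tfrac L4t_j^2\|v-v_j\|^2=o(t_j^2).$$

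Let $P$ be the indicator function of the ray $x+\mathbb R_+v$ minus $\langle g,\cdot\rangle$. Then $\mathcal X=\{x\}$ and quadratic growth fails. Thus (iii)⇒(i).

Now let $f\in\mathcal L$ be $C^2$, and suppose that $\nabla^2f(x)v=0$. Wherever $\langle v,\nabla^2f\,v\rangle$ vanishes, both $v$ and $-v$ are flat, and hence feasible. So the zero set of $t\mapsto\langle v,\nabla^2f(x+tv)v\rangle$ is both open and closed. It follows that $f$ is affine on $x+\mathbb Rv$, and therefore on every parallel line, with the same slope [14, Section 8].

Thus $\ker\nabla^2f$ is a fixed subspace $\mathcal N$. We obtain (2) by letting $\mathcal A$ be the projection onto $\mathcal N^\perp$ and $h=f|_{\mathcal N^\perp}$, whose Hessian is positive definite. The converse is Proposition 2.4(a). $\square$

### 4.1 Proof of Lemma 4.1

We use the following result of Klee [8]. A short proof is in the supplementary material.

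**Proposition 4.2** *A closed convex set $C$ is locally polyhedral if $\operatorname{cone}(C-x)$ is closed for every $x\in C$.*

Write $C=C_g$ and $D=D_g$. Every tangent vector of $C$ is flat, and hence feasible. By Proposition 4.2, $C$ is locally polyhedral.

Call $x\in C$ *bad* if there are points $x_j\to x$ outside $C$ with $D(x_j)=o(\operatorname{dist}(x_j,C)^2)$. If quadratic growth fails, then compactness and lower semicontinuity give a bad point. Choose a bad point $x$ for which the lineality space $\Lambda$ of $T=\operatorname{cone}(C-x)$ has the largest dimension.

Write $x_j-x=u_j+w_j$ with $u_j\in\Lambda$ and $w_j\perp\Lambda$. For large $j$, we have $x-u_j\in C$ and

$$0<\operatorname{dist}(x_j,C)=\operatorname{dist}(w_j,T)\le\|w_j\|.$$

Since $x+w_j/2$ is the midpoint of $x_j$ and $x-u_j$,

$$D(x+w_j/2)\le\tfrac12D(x_j)=o(\|w_j\|^2).$$

Pass to a subsequence with $w_j/\|w_j\|\to v$. Then $v$ is a flat unit vector orthogonal to $\Lambda$, so $x+2\epsilon v\in C$ for some $\epsilon>0$.

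Let $x_j'$ be the midpoint of $x_j$ and $x+2\epsilon v$. Then $x_j'\to x'=x+\epsilon v$ and $D(x_j')\le\frac12D(x_j)$. The polyhedral cone $T$ coincides with $T'=T+\mathbb Rv$ near $v$. Hence $\operatorname{dist}(w_j,T')=\operatorname{dist}(w_j,T)$ for large $j$. As $C\subset x+T'$,

$$\operatorname{dist}(x_j',C)\ge\operatorname{dist}(x_j'-x,T')=\tfrac12\operatorname{dist}(w_j,T')=\tfrac12\operatorname{dist}(x_j,C).$$

So $x'$ is bad. But $\operatorname{cone}(C-x')=T'$ contains the subspace $\Lambda+\mathbb Rv$, which contradicts the choice of $x$. $\square$

## 5 Proof of the Spectral Classification

Let $\Gamma$ be the group of maps $X\mapsto U_1XU_2^T$ with $U_1,U_2$ orthogonal. Write $\operatorname{Diag}(x)$ for the $m\times n$ diagonal matrix with diagonal $x$, and $\operatorname{diag}X$ for the diagonal of $X$. We put $G=\operatorname{Diag}(g)$, and likewise for $G'$, $G_i$ and so on. The symbols $D_G,C_G$ refer to $P=\varphi\circ\sigma$, while $D_g,C_g$ refer to $\varphi$.

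Averaging over simultaneous sign changes of rows and columns gives $\varphi(\operatorname{diag}X)\le P(X)$. Hence $P^*(G)=\varphi^*(g)$, and

$$D_G(X)=\big[P(X)-\varphi(\operatorname{diag}X)\big]+D_g(\operatorname{diag}X),\tag{5}$$

where both terms are non-negative. In particular, $C_G$ depends only on $C_g$, and does so monotonically.

Using the matrix units $E_{ij}$, we assign *partners* to the roots:

- $E_{ij}+E_{ji}$ to $\pm(e_i-e_j)$;
- $E_{ij}-E_{ji}$ to $\pm(e_i+e_j)$;
- each $E_{ij}$ with $j>m$ to $\pm e_i$.

The partners form an orthogonal basis of the matrices with zero diagonal. For each root $a$ with partner $V$, there are maps $\gamma_t\in\Gamma$ such that, for all $x$,

$$\gamma_t\operatorname{Diag}(x)=\operatorname{Diag}(x)+\frac{\langle a,x\rangle}{\|a\|^2}\big((\cos t-1)\operatorname{Diag}(a)+(\sin t)V\big).\tag{6}$$

In the first two cases, rotate rows $i,j$ and columns $i,j$ through angles $\pm t/2$. In the third, rotate columns $i,j$ through $\pm t$.

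Let $N_g$ be the span of the diagonal matrices and the partners of the roots orthogonal to $g$.

**Lemma 5.1** *Suppose that $C_g\ne\emptyset$.*

(a) *Every element of $N_g$ equals $\gamma\operatorname{Diag}(y)$ for some $y$ and some $\gamma\in\Gamma$ with $\gamma G=G$.*

(b) *$\operatorname{dist}(X,N_g)^2\lesssim\|X\|D_G(X)$ for all $X$. In particular, $C_G\subset N_g$.*

(c) *For every $X$ there is a $y$ with $\|y\|\le\|X\|$, $D_g(y)\le D_G(X)$, and*

$$\operatorname{dist}(X,C_G)\le\operatorname{dist}(X,N_g)+\operatorname{dist}(y,C_g).$$

*Proof of Theorem 3.3.* Suppose that $\varphi\in\mathcal L$ satisfies (3). We verify Theorem 3.1(e) for $P$. By invariance, it suffices to consider diagonal $G$. Lemma 4.1 and Lemma 5.1(b,c) give quadratic growth of $D_G$.

Let $a$ be a root orthogonal to $g$. If $x\in C_g$, then $s_ax\in C_g$, and $\varphi$ is constant on the segment between them. So (3) gives $C_g\subset a^\perp$.

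Let $V$ be a partner of $a$. By (6), some $\gamma\in\Gamma$ fixes $G$ and sends $\operatorname{Diag}(a)$ to $V$. For $X\in C_G$, identity (5) gives $\operatorname{diag}(\gamma^{-1}X)\in C_g$. Therefore

$$\langle X,V\rangle=\langle\operatorname{diag}(\gamma^{-1}X),a\rangle=0.$$

Since $X\in N_g$, it follows that $X$ is diagonal. Thus $C_G=\operatorname{Diag}(C_g)$, which is locally polyhedral.

Conversely, let $P\in\mathcal L$. Then $\varphi=P\circ\operatorname{Diag}\in\mathcal L$ by Proposition 2.4(b). Suppose that (3) fails for $x$ and $a$, and let $x_0=(x+s_ax)/2$. Averaging a subgradient with its reflection gives $g\in\partial\varphi(x_0)$ with $g\perp a$.

The set $C_g\cap(x_0+\mathbb Ra)$ contains $x$ and is symmetric about $x_0$. It is bounded because $\varphi$ is constant on it. By (6), $C_G$ therefore meets the plane $\operatorname{Diag}(x_0)+\operatorname{span}\{\operatorname{Diag}(a),V\}$ in a disc of positive radius. This contradicts Lemma 4.1. $\square$

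### 5.1 Proof of Lemma 5.1

(a) After a signed permutation, $g$ is non-negative and sorted. Then $N_g$ consists of block diagonal matrices. There is a symmetric block for each positive value of $g$, and an arbitrary block on the zero rows and columns of $G$. Take an eigendecomposition of each symmetric block and a singular value decomposition of the last one.

(b) The tangent space of the orbit $\Gamma G$ at $G$ is $\{\Omega_1G+G\Omega_2\}$, where $\Omega_1,\Omega_2$ are skew-symmetric. A matrix $X$ is orthogonal to it exactly when $XG^T$ and $G^TX$ are symmetric. Entry by entry, this says that $\langle a,g\rangle\langle V,X\rangle=0$ for every root $a$ and partner $V$. So $N_g$ is the normal space of the orbit.

Let $\delta=\operatorname{dist}(X,N_g)>0$. The component of $X$ orthogonal to $N_g$ equals $\xi G$, where $\xi$ is in the Lie algebra of $\Gamma$. We can choose $\xi$ with operator norm at most $\kappa\delta$, where $\kappa$ depends only on $G$. Fenchel's inequality and the invariance of $P^*$ give

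$$D_G(X)\ge\langle e^{t\xi}G-G,X\rangle\ge t\delta^2-\tfrac12t^2\kappa^2\delta^2\|G\|\|X\|.$$

Maximizing over $t$ proves (b).

(c) By (a), write the projection of $X$ onto $N_g$ as $\gamma\operatorname{Diag}(y)$. As $\gamma$ fixes $G$, it preserves $N_g$ and $D_G$. Hence $y=\operatorname{diag}(\gamma^{-1}X)$, and (5) gives $D_g(y)\le D_G(X)$. Finally, $\gamma\operatorname{Diag}(C_g)\subset C_G$. $\square$

## 6 Proof of the Exact Rates

Now let $\varphi$ be a polyhedral norm. For $g$ in the dual ball, $D_g=\varphi-\langle g,\cdot\rangle$. The face $C_g$ is either $\{0\}$ or the cone over a proper face of $Q$. Hoffman's bound [6] gives $\operatorname{dist}(y,C_g)\lesssim D_g(y)$. By Lemma 5.1, on bounded sets,

$$\operatorname{dist}(X,C_G)\lesssim\operatorname{dist}(X,N_g)+D_G(X)\lesssim\sqrt{D_G(X)}.\tag{7}$$

Given a breaking chain, choose $g_i$ in the dual ball with $Q_i=\{x\in Q:\langle g_i,x\rangle=1\}$. Then

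$$\langle g_j,a_i\rangle=0\quad(j<i),\qquad\langle g_i,a_i\rangle\ne0.\tag{8}$$

Indeed, $s_{a_i}$ moves a point of $Q_{i-1}$ within $Q_{i-1}$, so $a_i$ is parallel to every face containing $Q_{i-1}$. If $s_{a_i}$ fixed $g_i$, it would preserve $Q_i$.

It follows that the $a_i$ are linearly independent, and that $Q_0$ can be replaced by any larger proper face. Let $d(C_g)$ be the largest length of a breaking chain starting at the face of $Q$ that generates $C_g$, with $d(\{0\})=0$. Then $d(C_g)$ is monotone in $C_g$.

### 6.1 The Upper Bound

**Lemma 6.1** *Let $\mathcal B$ be linear, and suppose that $S=\{X\in C_G:\mathcal BX=z\}$ is non-empty. On bounded subsets of $C_G$,*

$$\operatorname{dist}(X,S)\lesssim\|\mathcal BX-z\|^{2^{-d(C_g)}}.$$

*Proof.* We use induction on $\dim C_g$. Let $X\in C_G$ and $\delta=\|\mathcal BX-z\|>0$. Note that $\delta$ is bounded.

Suppose first that $z\in\operatorname{ri}\mathcal B(C_G)$, which covers the case $C_g=\{0\}$. Then there are $\rho>0$ and a bounded subset of $C_G$, both independent of $X$, such that the subset contains a $Y$ with $\mathcal BY=z-\rho(\mathcal BX-z)/\delta$. The point $(\rho X+\delta Y)/(\rho+\delta)$ lies in $S$. Hence $\operatorname{dist}(X,S)\lesssim\delta$.

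Otherwise, there is a $y$ such that $\langle y,\mathcal B(\cdot)-z\rangle$ is non-positive and not identically zero on $C_G$. Since $C_G$ is a cone and $S\ne\emptyset$, we have $\langle y,z\rangle=0$. By Lemma 5.1(a), the projection of $\mathcal B^*y$ onto $N_g$ is $\gamma\operatorname{Diag}(u)$ with $\gamma G=G$. Replacing $\mathcal B$ by $\mathcal B\gamma$, we may assume that

$$\langle y,\mathcal BX-z\rangle=\langle u,\operatorname{diag}X\rangle\qquad\text{for all }X\in C_G.$$

Put $g'=g+\epsilon u$ with $\epsilon>0$ small. Inspection of the vertices of $Q$ shows that $g'$ is in the dual ball and that $C_{g'}=C_g\cap u^\perp$. This is a proper face of $C_g$. Moreover, $S\subset C_{G'}\subset C_G$, and for $X\in C_G$,

$$D_{G'}(X)=D_{g'}(\operatorname{diag}X)=-\epsilon\langle u,\operatorname{diag}X\rangle\lesssim\delta.$$

**Case (A): some reflection preserves $C_g$ but not $C_{g'}$.** Then $d(C_{g'})\le d(C_g)-1$, and (7) gives $\operatorname{dist}(X,C_{G'})\lesssim\sqrt\delta$.

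**Case (B): there is no such reflection.** The reflections that fix $g$ generate a finite group, and this group preserves $C_{g'}$. Let $g''$ be the average of $g'$ over the group. Then $C_{g''}=C_{g'}$, so $C_{G''}=C_{G'}$. By (5), Lipschitz continuity and Hoffman's bound,

$$D_{G''}(X)=D_{g''}(\operatorname{diag}X)\lesssim\operatorname{dist}(\operatorname{diag}X,C_{g'})\lesssim\delta.$$

Every root orthogonal to $g$ is orthogonal to $g''$, so $X\in N_g\subset N_{g''}$. The first inequality in (7) now gives $\operatorname{dist}(X,C_{G'})\lesssim\delta$. Also $d(C_{g'})\le d(C_g)$.

Let $X'$ be the projection of $X$ onto $C_{G'}$. Both $\|X-X'\|$ and $\|\mathcal BX'-z\|$ are $O(\sqrt\delta)$ in Case (A), and $O(\delta)$ in Case (B). Applying the induction hypothesis to $X'$ finishes the proof. $\square$

*Proof of Theorem 3.4(a).* Fix $\bar X\in\mathcal X$. By invariance, we may assume that $G=-\nabla f(\bar X)$ is diagonal. The function $F-v^*$ is the sum of $D_G$ and the gap of $f$ at $\bar X$. Hence $\mathcal X=\{X\in C_G:\mathcal AX=\mathcal A\bar X\}$, and on bounded sets

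$$\|\mathcal A(X-\bar X)\|^2+D_G(X)\lesssim\Delta:=F(X)-v^*.$$

By (7), the projection $X'$ of $X$ onto $C_G$ satisfies $\|X-X'\|+\|\mathcal A(X'-\bar X)\|\lesssim\sqrt\Delta$. Lemma 6.1 then gives $\operatorname{dist}(X,\mathcal X)\lesssim\Delta^{2^{-d-1}}$. The remaining claims follow from Proposition 2.2. $\square$

### 6.2 The Lower Bound

We need a chain in which all the reflections move a common point. The proof is in the supplementary material.

**Proposition 6.2** *Any breaking chain can be replaced by one with the same length $d$ and the same first face, for which some $\bar x\in Q_d$ satisfies $\langle a_i,\bar x\rangle\ne0$ for all $i$.*

*Proof of Theorem 3.4(b).* Take such a chain of length $d$, and let $\bar X=\operatorname{Diag}(\bar x)$. Choose a partner $V_i$ of each $a_i$. These are mutually orthogonal, because the $a_i$ are independent. Put

$$\beta_i=\frac{\langle a_i,\bar x\rangle}{\|a_i\|^2}\neq0,\qquad A_i=-\beta_i\operatorname{Diag}(a_i),\qquad B_i=\beta_iV_i,\qquad A_{d+1}=0.$$

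By (6) and (8), the face $C_{G_0}$ contains the $d$ circles

$$\bar X+(1-\cos t)A_i+(\sin t)B_i,\qquad t\in\mathbb R.\tag{9}$$

Let $\mathcal N=\operatorname{span}\{B_i+A_{i+1}:1\le i\le d\}$, and let $\Pi$ be the projection onto $\mathcal N^\perp$. By (8), $G_0\perp\mathcal N$. For the square loss $f(X)=\frac12\|\Pi(X-\bar X)-G_0\|^2$, we therefore have

$$F(X)-v^*=\tfrac12\|\Pi(X-\bar X)\|^2+D_{G_0}(X).$$

*Uniqueness.* A minimizer has the form $X=\bar X+\sum_j\lambda_j(B_j+A_{j+1})$ and satisfies $P(X)=\langle G_0,X\rangle=1$. Suppose that $i$ is the first index with $\lambda_i\ne0$. By (8), $\langle G_i,X\rangle=1$, so $X\in C_{G_i}\subset N_{g_i}$. Since $\langle g_i,a_i\rangle\ne0$, this forces $\langle X,V_i\rangle=0$. But $\langle X,V_i\rangle=\lambda_i\beta_i\|V_i\|^2\ne0$. Hence $\mathcal X=\{\bar X\}$.

*Growth.* For small $t>0$, set $t_d=t$, and define small positive $t_{d-1},\dots,t_1$ by $\sin t_i=1-\cos t_{i+1}$. Then $t_i=\Theta(t^{2^{d-i}})$. By (9) and convexity,

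$$X(t)=\bar X+\frac1d\sum_{i=1}^d\big((1-\cos t_i)A_i+(\sin t_i)B_i\big)\in C_{G_0}.$$

Moreover, $X(t)-\bar X\in\frac1d(1-\cos t_1)A_1+\mathcal N$. With $q=2^{d+1}$, we obtain

$$\|X(t)-\bar X\|=\Theta(t),\qquad F(X(t))-v^*=O(t^q).$$

This excludes growth of any smaller order.

*Rate.* Start the PGM at $X(t)$. By (10) below, $\|X^{i+1}-X^i\|^2\le(2/L)(\Delta_i-\Delta_{i+1})$. Summing and using the Cauchy–Schwarz inequality gives $\|X^k-X^0\|^2\lesssim kt^q$.

Choose $t=\eta k^{-1/(q-2)}$ with $\eta>0$ a small constant. Then $X^0\in B$ and $\|X^k-\bar X\|\ge\frac12\|X^0-\bar X\|$. Part (a) gives $\Delta_k\gtrsim t^q=\eta^qk^{-2^d/(2^d-1)}$, and it also supplies the matching upper bound. $\square$

## 7 Examples

**Vector norms.** For $1<p\le2$, the norm $\|\cdot\|_p$ is in $\mathcal L$. As in the proof of Theorem 3.1, it suffices to consider a flat $v\perp g$ at $x\ne0$, and strong convexity of $\|\cdot\|_p^2$ then forces $v=0$. For $2<p<\infty$, the vector $e_2$ is flat but not feasible at $e_1$. Proposition 2.4 now covers the regularizers of [17, 18, 20] and the positive cases of [22]. It also covers overlapping groups and isotropic total variation.

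**Schatten norms.** Let $m\ge2$. By Theorem 3.3, the Schatten $p$-norm is in $\mathcal L$ exactly when $1<p\le2$, or $p=\infty$ and $m=n=2$.

**Weighted trace norms.** Let $P(X)=\sum_iw_i\sigma_i(X)$ with $w_1\ge\dots\ge w_m>0$. Call $i$ a *tie* if $w_i=w_{i+1}$. We claim that the depth equals the number of ties.

Every proper face of $Q$ lies in a face exposed by a signed permutation of $w$. The roots of a breaking chain are independent and orthogonal to that vector. The roots orthogonal to $w$ span a space whose dimension is the number of ties, which gives the upper bound.

For the lower bound, start from

$$Q_0=\{x\ge0:\ \langle w,x\rangle=1,\ x_i\ge x_j\text{ whenever }w_i>w_j\}.$$

Process the ties in decreasing order. At tie $i$, impose $x_{i+1}=x_{i+2}$, where $x_{m+1}=0$. The inequality $x_{i+1}\ge x_{i+2}$ holds on the current face, so this defines a smaller face. Swapping coordinates $i$ and $i+1$ preserves the old face. It does not preserve the new one, which contains a positive multiple of $e_1+\dots+e_i$. This proves the claim.

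Thus the PGM converges linearly on all instances if and only if the weights are distinct. The trace norm has depth $m-1$, so its exact worst-case error bound exponent is $1/(2^m-1)$.

**Lifted formulations.** Suppose that $P_1\in\mathcal L$ has bounded level sets, and let $P(x)=\min\{P_1(z):\mathcal Kz=x\}$. Then $P\in\mathcal L$; compare [19]. Indeed, $f\circ\mathcal K+P_1$ has quadratic growth for every structured $f$. This passes to $f+P$, because the optimal $z$ stays bounded when $x$ and $F(x)$ do.

The latent group LASSO is therefore in $\mathcal L$. On the other hand, for $m\ge2$ the trace norm has no such representation. Auxiliary variables of this kind cannot restore its unconditional error bound.

## 8 Conclusion

We have shown that unconditional linear convergence of the PGM is equivalent to a pointwise second-order property of the regularizer, and that the same property characterizes the admissible losses. For spectral regularizers, the only obstruction beyond the vector case is a failure of the strict averaging condition (3). For polyhedral norms of the singular values, each broken symmetry along a longest chain of faces doubles the worst-case order of growth. The constants in our bounds depend on the instance, and we have not determined the exact exponent for non-polyhedral spectral regularizers outside $\mathcal L$.

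## Supplementary Material

### A Proof of Proposition 2.2

(a) Assume growth of order $q$, and let $x^+=x+R(x)$. Since $\nabla f(x^+)-\nabla f(x)-R(x)\in\partial F(x^+)$,

$$\operatorname{dist}(x^+,\mathcal X)^q\lesssim F(x^+)-v^*\le(1+L)\|R(x)\|\operatorname{dist}(x^+,\mathcal X).$$

The residual bound follows from the triangle inequality, as $R$ is bounded on bounded sets.

Conversely, let $x\in\operatorname{dom}F\setminus\mathcal X$. Put $\delta=\operatorname{dist}(x,\mathcal X)$ and $\lambda=2(F(x)-v^*)/\delta$. A minimizer $y$ of $F+\lambda\|\cdot-x\|$ satisfies $\|y-x\|\le\delta/2$, and there is a $u\in\partial F(y)$ with $\|u\|\le\lambda$. Since $y=\operatorname{prox}_P(y-\nabla f(y)+u)$, we have $\|R(y)\|\le\lambda$. The residual bound at $y$ gives $(\delta/2)^{q-1}\lesssim\lambda$, which is growth of order $q$.

(b) For every $y$, the standard inequality [1, Lemma 2.3] reads

$$2\alpha_k\big(F(x^{k+1})-F(y)\big)\le\|x^k-y\|^2-\|x^{k+1}-y\|^2.\tag{10}$$

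Taking $y\in\mathcal X$ bounds the iterates and $\Delta_1$. Taking $y=x^k$, and then the projection of $x^k$ onto $\mathcal X$, gives

$$\|x^{k+1}-x^k\|^2\le2\alpha_k(\Delta_k-\Delta_{k+1}),\qquad\alpha_k\Delta_{k+1}\le\operatorname{dist}(x^k,\mathcal X)\|x^{k+1}-x^k\|.$$

Hence $\Delta_{k+1}^2\lesssim\Delta_k^{2/q}(\Delta_k-\Delta_{k+1})$ for $k\ge1$. Treating the case $\Delta_{k+1}\le\Delta_k/2$ separately, we get

$$\Delta_k-\Delta_{k+1}\gtrsim\Delta_k^{2-2/q}.$$

For $q=2$, this is Q-linear convergence, and the step lengths are then geometrically summable. For $q>2$, it shows that $\Delta_k^{-(1-2/q)}$ increases by at least a positive constant at each step, unless the method has reached $\mathcal X$. $\square$

### B Proof of Proposition 4.2

We use induction on the ambient dimension. Fix $x\in C$, and let $T=\operatorname{cone}(C-x)$ have lineality space $\Lambda$. If $T\ne\Lambda$, the pointed closed cone $T\cap\Lambda^\perp$ has a compact base $K=T\cap M$, where $M$ is an affine hyperplane of $\Lambda^\perp$.

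For $v\in K$ and small $\epsilon>0$, the cone

$$\operatorname{cone}(T-v)=T+\mathbb Rv=\operatorname{cone}(C-x-\epsilon v)$$

is closed. So is its intersection with $M-v$, which is $\operatorname{cone}(K-v)$. By induction, $K$ is locally polyhedral. Its extreme points therefore have no accumulation point, and $K$ is a polytope.

In all cases, $T$ is thus generated by finitely many vectors $v_i$, which we scale so that $x+v_i\in C$. The convex hull of $0$ and the $v_i$ contains a neighborhood of $0$ in $T$. Hence $C$ coincides with $x+T$ near $x$. $\square$

### C Proof of Proposition 6.2

We use induction on $d$, the case $d=0$ being trivial. Applying the induction hypothesis to $Q_1\supset\dots\supset Q_d$, we may assume that some $x\in Q_d$ satisfies $\langle a_i,x\rangle\ne0$ for $i\ge2$.

Let $W$ be the finite group generated by $s_{a_2},\dots,s_{a_d}$. By (8), it preserves $Q_0$ and $Q_1$. Hence $a_1$ may be replaced by $\omega a_1$ for any $\omega\in W$.

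The relative interior of $Q_1$ misses $a_1^\perp$. Otherwise the faces $Q_1$ and $s_{a_1}Q_1$ would share a relative interior point, and so coincide. Choose the sign of $a_1$ so that it is positive on $\operatorname{ri}Q_1$. Then

$$\ell=\sum_{\omega\in W}\omega a_1$$

is $W$-invariant and positive on $\operatorname{ri}Q_1$. If $\langle\ell,x\rangle>0$, then $\langle\omega a_1,x\rangle\ne0$ for some $\omega$, and we are done.

Suppose instead that $\langle\ell,x\rangle=0$. For small $\epsilon\ge0$, define the non-empty polytopes

$$S_1(\epsilon)=\{y\in Q_1:\langle\ell,y\rangle=\epsilon\},\qquad S_i(\epsilon)=\arg\max_{y\in S_{i-1}(\epsilon)}\langle g_i,y\rangle\quad(2\le i\le d).$$

As $x$ maximizes every $g_i$ over $Q$, it lies in $S_d(0)$.

Each $S_i(\epsilon)$ converges to $S_i(0)$ in Hausdorff distance as $\epsilon\downarrow0$. Indeed, $S_i(\epsilon)$ is described by a fixed linear system in which only the right-hand side varies, through $\epsilon$ and the successive optimal values. These values converge by induction on $i$, and Hoffman's constant does not depend on the right-hand side. We can therefore fix $\epsilon>0$ and $\bar x\in S_d(\epsilon)$ with $\langle a_i,\bar x\rangle\ne0$ for all $i\ge2$.

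Put $Q_0'=Q_0$ and $Q_1'=Q_1$. For $i\ge2$, let $Q_i'$ be the smallest face of $Q_1$ containing $S_i(\epsilon)$. Since $S_i(\epsilon)$ is a face of $S_1(\epsilon)$, we have $Q_i'\cap S_1(\epsilon)=S_i(\epsilon)$.

Let $i\ge2$. By (8), $s_{a_i}$ preserves $S_{i-1}(\epsilon)$, and hence $Q_{i-1}'$. The point $s_{a_i}\bar x$ lies in $S_1(\epsilon)$, but its inner product with $g_i$ differs from that of $\bar x$. It therefore lies outside $Q_i'$. So the faces $Q_i'$ form a breaking chain.

Finally, $\langle\ell,\bar x\rangle=\epsilon>0$, so we can replace $a_1$ by some $\omega a_1$ with $\langle\omega a_1,\bar x\rangle\ne0$. $\square$
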